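\documentclass[11pt]{article}
\usepackage{fullpage,times,parskip,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{mydef}[thm]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\law}{\mathrm{Law}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Div}{\mathrm{div}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Straight at No Extra Cost:\\ One Transport Map for All Convex Costs at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rectified flow is meant to turn any coupling of two distributions $\pi_0,\pi_1$ into a deterministic, straight one without increasing any convex transport cost. Its guarantees assume that a sequence of ODEs is well posed, and they do not show that such a coupling exists. We prove that it does. If $\pi_0$ has a density, then for every coupling there is a single transport map whose linear paths never cross and which is at least as cheap for all convex costs simultaneously. Moreover, every coupling that is Pareto optimal for the convex costs is such a map, and is determined by the law of its displacement. Both results follow from a version of Brenier's theorem that allows arbitrarily many cost constraints. We also determine exactly which further costs can be controlled by the same map. The proof rests on a stability inequality whose constant does not depend on the constraints. For a standard Gaussian source on $\RR^d$ and data in a ball of radius $R$, the constant is $\frac52R\sqrt d$, which is sharp within a factor $1.6$. The inequality also gives a convergent iteration, with an $O(1/K)$ guarantee, all of whose iterates are exactly straight.
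\end{abstract}

\section{Introduction}

The rectified flow of Liu, Gong and Liu \cite{LGL} starts from a coupling $(X_0,X_1)$ of two distributions $\pi_0,\pi_1$ on $\RR^d$. It forms $X_t=(1-t)X_0+tX_1$ and integrates the velocity field $v^X(z,t)=\E[X_1-X_0\mid X_t=z]$. Its theory makes three promises. The output coupling is deterministic. Its cost $\E[h(Z_1-Z_0)]$ is no larger than that of the input, for all convex $h$ at once. And repeating the procedure, called reflow, straightens the paths, so that one Euler step eventually suffices.

The second promise separates rectified flow from optimal transport. Optimizing one cost can increase another: the quadratic optimal map can be worse than even the independent coupling for a different convex cost (Section~\ref{sec:toy}). Rectification needs no choice of cost.

The promises are conditional, however. They assume that every ODE along the way has a unique solution, which can fail \cite{HCD}. Weak solutions always exist, but they need not be deterministic, and straightness need not pass to limits \cite{CH}. So the existing theory does not tell us whether the object that reflow is looking for exists.

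\noindent\textbf{The Simultaneous Monge Problem.}
\emph{Given a coupling $(X_0,X_1)$ of $\pi_0$ and $\pi_1$, find a map $T$ with $T(X_0)\sim\pi_1$ whose linear paths do not cross, and such that $\E[h(T(X_0)-X_0)]\le\E[h(X_1-X_0)]$ for every convex $h$.}

This contains the classical Monge problem. If the input is an optimal plan for a norm, then $T$ must be an optimal map for that norm. That special case alone took from the attempt of Sudakov \cite{Sud} to the theorem of Champion and De Pascale \cite{CDP}. The known solutions start from a plan that is optimal for one given cost. Here the input need not be optimal for anything, and infinitely many costs must be respected together.

\subsection*{Contribution}

We solve the simultaneous Monge problem whenever $\pi_0$ has a density, for every target and every coupling. The reason is a general principle: Brenier's theorem, that the optimal plan is unique and is a map, remains true under any number of upper bounds on other convex costs. It follows that the whole Pareto front of the convex costs consists of straight maps.

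The principle is quantitative. A feasible coupling whose cost is within $\Delta$ of the constrained optimum lies within $O(\sqrt\Delta)$ of the optimal map, with a constant that does not depend on the constraints. Thus any randomness in a coupling can be exchanged for a definite decrease in quadratic cost, with no increase in any other convex cost.

These results cannot be reached by a better analysis of the rectified ODE. There is a random coupling, whose source has a bounded density, that is left unchanged by every procedure preserving the laws of all the $X_t$ (Proposition~\ref{pro:stuck}).

\section{Method}

Section~\ref{sec:overview} describes the construction and Section~\ref{sec:results} states its properties informally. Section~\ref{sec:rewiring} introduces the larger class of costs for which the proofs are written.

\subsection{Overview}\label{sec:overview}

\paragraph{Domination}
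We say that $(Z_0,Z_1)$ \emph{dominates} $(X_0,X_1)$ if both are couplings of $\pi_0,\pi_1$ and
\begin{equation}\label{eq:dom}
\E[h(Z_1-Z_0)]\le\E[h(X_1-X_0)]\qquad\text{for all convex }h\colon\RR^d\to[0,\infty).
\end{equation}
By increasing limits, \eqref{eq:dom} extends to all lower semicontinuous convex $h\colon\RR^d\to[0,\infty]$. If $\E\norm{X_1-X_0}<\infty$, the sign restriction can also be dropped, by applying \eqref{eq:dom} to $\max(h,-n)+n$ and letting $n\to\infty$. A coupling is \emph{Pareto optimal} if every coupling that dominates it gives equality in \eqref{eq:dom} for all $h$.

\paragraph{Straight maps}
For a Borel map $T$ that pushes $\pi_0$ to $\pi_1$, write $T_t=(1-t)\,\id+tT$. We call $T$ \emph{straight} if there is a Borel set $A$ with $\pi_0(A)=1$ on which $T_t$ is injective for every $t\in[0,1)$. In that case $v(T_t(x),t)=T(x)-x$ defines a velocity field, and $Z_t=T_t(Z_0)$ solves $\dd Z_t=v(Z_t,t)\dd t$. The regression loss $V$ and the straightness measure $S$ of \cite{LGL} both vanish, and one Euler step is exact.

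\paragraph{Pareto rectification}
When $\E\norm{X_1-X_0}^2<\infty$, the \emph{Pareto rectification} of $(X_0,X_1)$ is the solution of
\begin{equation}\label{eq:pareto}
\min\ \big\{\E\norm{Z_1-Z_0}^2\ :\ (Z_0,Z_1)\text{ dominates }(X_0,X_1)\big\}.
\end{equation}
This is a linear program over all couplings, including random ones. We will show that its solution is unique and has the form $(X_0,T^*(X_0))$ with $T^*$ straight. It does not preserve the laws of $X_t$ for $0<t<1$; by Proposition~\ref{pro:stuck}, no general solution can.

\paragraph{Adding one cost at a time}
Problem \eqref{eq:pareto} has infinitely many constraints, but few are needed to approximate it. Let $\mathcal H$ be the set of $1$-Lipschitz convex functions with $h(0)=0$. For marginals with finite second moments, define the \emph{excess cost} of a transport map by
\[
\varepsilon(T)=\max_{h\in\mathcal H}\ \E\big[h(T(X_0)-X_0)-h(X_1-X_0)\big]\ \ge0 .
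\]
The maximum is attained, by the Arzel\`a--Ascoli theorem and dominated convergence. A nonnegative convex function is an increasing limit of Lipschitz ones, so $\varepsilon(T)=0$ exactly when $(X_0,T(X_0))$ dominates $(X_0,X_1)$.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 1: Pareto Rectification.} For $k=0,1,2,\dots$:

\emph{Transport}: let $(X_0,T^k(X_0))$ minimize $\E\norm{Z_1-Z_0}^2$ over the couplings of $\pi_0,\pi_1$ that satisfy $\E[h_j(Z_1-Z_0)]\le\E[h_j(X_1-X_0)]$ for all $j<k$.

\emph{Test}: let $h_k\in\mathcal H$ attain the maximum in $\varepsilon(T^k)$.
}}
\end{center}

\subsection{Main Results and Properties}\label{sec:results}

Throughout this section $\pi_0$ has a density.

\paragraph{Every coupling can be made straight}
[Theorem~\ref{thm:main}] \emph{Every coupling of $\pi_0$ and $\pi_1$ is dominated by a straight map. The laws along its flow have densities for $t<1$, and the map is invertible if $\pi_1$ has a density.}

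No moment or smoothness assumption is needed, and $\pi_1$ may be discrete or lie on a manifold.

\paragraph{Pareto optimal couplings are straight maps}
[Theorem~\ref{thm:pareto}] \emph{A Pareto optimal coupling with integrable displacement is a straight map. No other coupling of $\pi_0,\pi_1$ has the same law of $X_1-X_0$.}

In \cite{LGL}, rectification is described as a Pareto descent on the convex costs. This theorem describes the couplings from which no further descent is possible.

\paragraph{Randomness always costs something}
[Theorem~\ref{thm:stab}] \emph{If $\pi_0=\mathcal N(0,I)$ and $\pi_1$ is supported in a ball of radius $R$, then every coupling satisfies}
\begin{equation}\label{eq:gauss}
\big(\E\norm{X_1-T^*(X_0)}\big)^2\le\tfrac52R\sqrt d\,\Big(\E\norm{X_1-X_0}^2-\E\norm{T^*(X_0)-X_0}^2\Big).
\end{equation}

One Euler step of the rectified flow returns $X_0+v^X(X_0,0)=\E[X_1\mid X_0]$. By Jensen's inequality, its law is within $\E\norm{X_1-T^*(X_0)}$ of $\pi_1$ in the $1$-Wasserstein distance. So the right side of \eqref{eq:gauss} also bounds the squared error of one-step generation.

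\paragraph{Convergence}
[Theorem~\ref{thm:rate}] \emph{In the same setting, every iterate $T^k$ of Algorithm 1 is a straight map, the whole sequence converges to $T^*$ in $L^1(\pi_0)$, and}
\[
\min_{k<K}\varepsilon(T^k)^2\le\frac{5R\sqrt d\ \E\norm{X_1-X_0}^2}{2K}.
\]

Reflow keeps domination exact and reduces the straightness measure at rate $O(1/K)$. Algorithm 1 exchanges the two roles.

\subsection{An Extension to Rewiring Costs}\label{sec:rewiring}

The intuition given in \cite{LGL} is that the flow rewires paths where they intersect, and that rewiring saves cost. We take this as a definition.

Two distinct pairs $(x,y)$ and $(x',y')$ \emph{cross} if $(1-t)x+ty=(1-t)x'+ty'$ for some $t\in(0,1)$. Equivalently,
\begin{equation}\label{eq:cross}
x'=x+a\xi,\qquad y'=y-b\xi,\qquad\text{for some }a,b>0\text{ and }\norm\xi=1.
\end{equation}

\begin{mydef}
A continuous function $c\colon\RR^d\times\RR^d\to\RR$ is a \emph{rewiring cost} if
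\[
\Box c:=c(x,y)+c(x',y')-c(x,y')-c(x',y)\ \ge0
\]
whenever $(x,y)$ and $(x',y')$ cross.
\end{mydef}

Rewiring costs form a convex cone. It contains all continuous functions $\phi(x)+\psi(y)$, and it is invariant under translating $x$, translating $y$, and exchanging $x$ with $y$. For $c\in C^2$ and pairs as in \eqref{eq:cross},
\begin{equation}\label{eq:box}
\Box c=-\int_0^a\!\!\int_0^b\xi^\top\nabla^2_{xy}c\,(x+u\xi,\,y-w\xi)\,\xi\ \dd w\,\dd u .
\end{equation}
Hence a $C^2$ function is a rewiring cost if and only if $\xi^\top\nabla^2_{xy}c\,\xi\le0$ everywhere, for all $\xi$. Here are some examples.

$\bullet$ \emph{Convex costs $h(y-x)$.} With $v=y-x$, rewiring replaces the displacements $v$ and $v-(a+b)\xi$ by $v-a\xi$ and $v-b\xi$. These lie between the old ones and have the same sum.

$\bullet$ \emph{The costs $h(\alpha y-\beta x)$ with $h$ convex and $\alpha,\beta\ge0$,} for the same reason. They measure the velocity of any interpolation $\alpha_tX_1+\beta_tX_0$ with $\alpha_t$ increasing and $\beta_t$ decreasing, such as those of the probability flow ODEs.

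$\bullet$ \emph{The costs $-F(x)\cdot y$ with $F$ continuous and monotone,} and therefore Bregman divergences.

\section{Theoretical Analysis}

The analysis is organized as follows.

$\bullet$ [Section~\ref{sec:iso}] For most $x$, the near-minimizers of a strict cost $g(x,\cdot)$ lie close to one point.

$\bullet$ [Section~\ref{sec:exist}] Constrained transport problems have unique straight solutions, so every coupling is dominated by a straight map.

$\bullet$ [Section~\ref{sec:par}] All Pareto optimal couplings are straight maps.

$\bullet$ [Section~\ref{sec:rate}] The solutions are stable, and Algorithm 1 converges.

$\bullet$ [Section~\ref{sec:max}] The class of rewiring costs cannot be enlarged.

We write $\Pi$ for the set of joint laws with marginals $\pi_0,\pi_1$, which is convex and weakly compact. We write $\gamma(c)=\int c\,\dd\gamma$, and $\gamma_T$ for the law of $(X_0,T(X_0))$. For an integrable function $\rho$ of bounded variation on $\RR^d$, let $J(\rho)$ be its total variation, which equals $\int\norm{\nabla\rho}$ if $\rho$ is smooth. The standard Gaussian density has $J=\E\norm{X_0}\le\sqrt d$.

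\subsection{The Isolation Property}\label{sec:iso}

\begin{mydef}
A cost $q$ is \emph{strict} if $q=q_0+r$, where $r$ is a rewiring cost and $q_0\in C^2$ satisfies $\xi^\top\nabla^2_{xy}q_0\,\xi<0$ everywhere for all $\xi\ne0$. It is \emph{$\kappa$-strict} on a set $E$, where $\kappa>0$, if $q_0$ can be chosen with $\xi^\top\nabla^2_{xy}q_0\,\xi\le-\kappa\norm\xi^2$ on $E$.
\end{mydef}

By \eqref{eq:box}, a strict cost has $\Box q>0$ at every crossing. On each bounded set it is $\kappa$-strict for some $\kappa$, and adding a rewiring cost preserves this with the same $\kappa$. The cost $\norm{y-x}^2$ is $2$-strict everywhere, and $\sqrt{1+\norm{y-x}^2}$ is strict.

The next lemma is the central estimate. It assumes no upper bound on $g$ or its derivatives.

\begin{lem}\label{lem:iso}
Let $B$ be a closed ball of radius $R>0$, and let $U$ be an open ball or $\RR^d$. Let $\rho\ge0$ be integrable and of bounded variation, with support in $U$. Let $g\ge0$ be $\kappa$-strict on $U\times B$, and let $Y_g(x)$ be the lexicographically first minimizer of $g(x,\cdot)$ on $B$. Then every measure $\gamma$ on $\RR^d\times B$ whose first marginal is at most $\rho\,\dd x$ satisfies
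\begin{equation}\label{eq:iso}
\Big(\int\norm{y-Y_g(x)}\,\dd\gamma\Big)^2\le\frac{5RJ(\rho)}{\kappa}\,\gamma(g).
\end{equation}
\end{lem}

\begin{proof}
The map $Y_g$ is Borel. We may assume $\rho\ne0$ and, after translating $y$, that $B$ is centered at the origin. Let $G\sim\mathcal N(0,I)$, and for $s\ge0$ put
\[
\Phi(x,\lambda)=\max_{y\in B}\,\{\lambda\cdot y-g(x,y)\},\qquad D_s(x)=\E[\Phi(x,sG)]-\Phi(x,0).
\]
Since $\Phi$ is convex in $\lambda$, we have $D_s\ge0$. We first prove, without using the sign of $g$, that
\begin{equation}\label{eq:upper}
\int D_s\,\rho\ \dd x\le\frac{s^2RJ(\rho)}{2\kappa}.
\end{equation}

\emph{Step 1: smooth data.} Suppose that $\rho\in C^1_c(U)$, and that $g\in C^2$ with $\xi^\top\nabla^2_{xy}g\,\xi\le-\kappa\norm\xi^2$ on $U\times B$. Integrating along the segment $[y',y]$ gives
\begin{equation}\label{eq:mono}
(y-y')\cdot\big(\nabla_xg(x,y)-\nabla_xg(x,y')\big)\le-\kappa\norm{y-y'}^2,\qquad x\in U,\quad y,y'\in B.
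\end{equation}
For $\tau>0$, replace the maximum by
\[
\Phi_\tau(x,\lambda)=\tau\log\frac1{|B|}\int_Be^{(\lambda\cdot y-g(x,y))/\tau}\,\dd y .
\]
Let $\langle\cdot\rangle$ denote the average over independent $y,y'\in B$, each with density proportional to this integrand. Then $\bar y(x,\lambda):=\nabla_\lambda\Phi_\tau=\langle y\rangle$ lies in $B$. Differentiating an average produces a covariance, so
\[
\Div_\lambda\,\bar y=\frac1{2\tau}\big\langle\norm{y-y'}^2\big\rangle,\qquad
\Div_x\,\bar y=-\frac1{2\tau}\big\langle(y-y')\cdot(\nabla_xg(x,y)-\nabla_xg(x,y'))\big\rangle .
\]
By \eqref{eq:mono},
\begin{equation}\label{eq:div}
\kappa\,\Div_\lambda\,\bar y\le\Div_x\,\bar y\qquad\text{for }x\in U.
\end{equation}
Put $F(\lambda)=\int\Phi_\tau(x,\lambda)\rho(x)\,\dd x$. Integrating \eqref{eq:div} against $\rho$, and then by parts, yields
\[
\kappa\,\Delta F(\lambda)\le\int\rho\ \Div_x\,\bar y\ \dd x=-\int\nabla\rho\cdot\bar y\ \dd x\le RJ(\rho).
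\]
The function $F$ is smooth with bounded gradient and Hessian, so Gaussian integration by parts gives
\[
\E[F(sG)]-F(0)=\int_0^su\,\E[\Delta F(uG)]\,\dd u\le\frac{s^2RJ(\rho)}{2\kappa}.
\]
As $\tau\to0$, $\Phi_\tau\to\Phi$ pointwise, and $|\Phi_\tau(x,\lambda)|\le R\norm\lambda+\max_B|g(x,\cdot)|$. Dominated convergence gives \eqref{eq:upper}.

\emph{Step 2: general data.} Write $g=q_0+r$ and mollify $r$. The result is an average of translates of $r$, hence a smooth rewiring cost, and Step 1 applies with the same $\kappa$. The mollified costs converge to $g$ locally uniformly. The corresponding functions $\Phi$ therefore converge locally uniformly in $x$ and uniformly in $\lambda$. This proves \eqref{eq:upper} for nonnegative $\rho\in C_c^1(U)$. For general $\rho$, cutting off and mollifying gives nonnegative $\rho_n\in C^1_c(U)$ with $\rho_n\to\rho$ a.e.\ and $J(\rho_n)\to J(\rho)$. Fatou's lemma gives \eqref{eq:upper}.

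\emph{Step 3: a lower bound on $D_s$.} Fix $x$ and $y\in B$, and write $Y=Y_g(x)$. Then $\Phi(x,0)=-g(x,Y)\le0$. Testing the maximum at the two points $Y$ and $y$ gives
\[
\Phi(x,\lambda)-\Phi(x,0)-\lambda\cdot Y\ \ge\ \big(\lambda\cdot(y-Y)-g(x,y)\big)_+ .
\]
Take $\lambda=sG$ and average. With $N\sim\mathcal N(0,1)$, restricting to the event $\{N>0.6\}$ gives
\[
D_s(x)\ \ge\ \E\big(s\norm{y-Y}N-g(x,y)\big)_+\ \ge\ \alpha s\norm{y-Y}-\beta g(x,y),
\]
where $\alpha=\E[N\mathbf 1_{N>0.6}]>0.333$ and $\beta=\mathbb P(N>0.6)<0.275$. Let $e=\int\norm{y-Y_g(x)}\,\dd\gamma$. Integrating against $\gamma$, and using $D_s\ge0$ and \eqref{eq:upper}, we obtain
\[
\alpha se\le\frac{s^2RJ(\rho)}{2\kappa}+\beta\,\gamma(g).
\]
The choice $s=\alpha\kappa e/(RJ(\rho))$ gives \eqref{eq:iso}, because $2\beta/\alpha^2<5$.
\end{proof}

\subsection{Reducing All Costs with a Straight Map}\label{sec:exist}

Let $(c_i)_{i\in I}$ be any family of nonnegative rewiring costs, let $b_i\in[0,\infty)$, and let $q\ge0$ be a strict cost. Consider
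\begin{equation}\label{eq:P}
m=\inf_{\gamma\in\K}\gamma(q),\qquad\K=\{\gamma\in\Pi:\ \gamma(c_i)\le b_i\ \text{ for all }i\in I\}.
\end{equation}

\begin{thm}\label{thm:brenier}
Assume that $\pi_0$ has a density $\rho_0$ and that $m<\infty$. Then \eqref{eq:P} has exactly one minimizer, and it is $\gamma_T$ for a straight map $T$. Moreover:
\begin{enumerate}
\item For $t<1$, the law of $T_t(X_0)$ has a density, which is at most $(1-t)^{-d}\norm{\rho_0}_\infty$.
\item If $\pi_1$ has a density, then $T$ is injective on a set of full $\pi_0$-measure.
\end{enumerate}
\end{thm}

We do not assume that \eqref{eq:P} has Lagrange multipliers. Approximate multipliers always exist, and Lemma~\ref{lem:iso} is unaffected by how large they become.

\begin{lem}\label{lem:cert}
Assume $m<\infty$. For every $\delta>0$ there is a function $g\ge0$ such that $g-q$ is a rewiring cost and
\[
\gamma(g)\le\gamma(q)-m+\delta\qquad\text{for all }\gamma\in\K.
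\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
For $i\in I$ and $n\in\mathbb N$, consider the closed subsets $\{\gamma(c_i\wedge n)\le b_i\}$ and $\{\gamma(q\wedge n)\le m-\delta\}$ of $\Pi$. By monotone convergence and the definition of $m$, they have no common point. They decrease in $n$, so by compactness this is already true for one $n$ and a finite set $I_0\subset I$. The image of $\Pi$ under
\[
\gamma\mapsto\Big(\gamma(q\wedge n)-m+\delta,\ \big(\gamma(c_i\wedge n)-b_i\big)_{i\in I_0}\Big)
\]
is thus a compact convex set that misses the closed nonpositive orthant. By separation, some linear form with nonnegative coefficients is strictly positive on this image. Evaluating at an element of $\K$ shows that its first coefficient is positive, so we normalize the coefficients to $(1,(w_i)_{i\in I_0})$. The bounded continuous cost $\tilde c=q\wedge n+\sum_iw_i(c_i\wedge n)$ then satisfies
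\[
\min_{\gamma\in\Pi}\gamma(\tilde c)>m-\delta+\sum_iw_ib_i .
\]
Kantorovich duality \cite[Theorem 5.10]{Vil} says that the left side is the supremum of $\pi_0(\phi)+\pi_1(\psi)$ over bounded continuous $\phi,\psi$ with $\phi(x)+\psi(y)\le\tilde c(x,y)$. Choose such a pair whose value exceeds the right side. Then $g=q+\sum_iw_ic_i-\phi(x)-\psi(y)$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:brenier}]
The set $\K$ is compact and $\gamma\mapsto\gamma(q)$ is lower semicontinuous, so minimizers exist. Let $\gamma$ be any of them. Take $g_n$ from Lemma~\ref{lem:cert} with $\delta=4^{-n}$, so that $\gamma(g_n)\le4^{-n}$.

\emph{The minimizer is a map.} For $M\in\mathbb N$, let $B$ be the closed ball of radius $M$ about the origin, and let $\gamma_M$ be the restriction of $\gamma$ to
\[
E_M=\{(x,y)\in B\times B:\ \rho_0(x)\le M\}.
\]
Its first marginal $\mu_M$ is at most $\rho\,\dd x$ with $\rho=M\mathbf 1_B$. Fix an open ball $U\supset B$. Since $g_n-q$ is a rewiring cost, all the $g_n$ are $\kappa$-strict on $U\times B$ with the same $\kappa$. Lemma~\ref{lem:iso} gives
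\begin{equation}\label{eq:geo}
\int\norm{y-Y_{g_n}(x)}\,\dd\gamma_M\le C_M2^{-n},
\end{equation}
with $C_M$ independent of $n$. Hence $y=\lim_nY_{g_n}(x)$ on $E_M\setminus N_M$, for some $\gamma$-null Borel set $N_M$. In particular, $E_M\setminus N_M$ contains at most one point above each $x$. The sets $E_M$ increase, so the same holds for the full-measure set $\bigcup_ME_M\setminus\bigcup_MN_M$. Almost all conditional laws of $y$ given $x$ are therefore point masses, and $\gamma=\gamma_T$ for a Borel map $T$.

\emph{Uniqueness.} The average of two minimizers is a minimizer, so it is also given by a map. This forces the two maps to agree $\pi_0$-a.e.

\emph{Straightness.} Since $\sum_n\gamma(g_n)<\infty$, the set $A=\{x:g_n(x,T(x))\to0\}$ has full measure. Suppose that $x,x'\in A$ and that $(x,T(x))$ crosses $(x',T(x'))$. For these two pairs,
\[
0<\Box q\le\Box g_n\le g_n(x,T(x))+g_n(x',T(x'))\to0,
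\]
where the last inequality uses $g_n\ge0$. This contradiction shows that $T$ is straight.

\emph{Statement 1.} Fix $M$ and $t\in(0,1)$. By uniform continuity, there is a finite set $B_n\subset B$ with $\min_{B_n}g_n(x,\cdot)\le\min_Bg_n(x,\cdot)+4^{-n}$ for all $x\in B$. Let $Y'_n(x)$ be the first minimizer over $B_n$. Then $\int g_n(x,Y'_n(x))\,\dd\mu_M\le2\cdot4^{-n}$. Apply Lemma~\ref{lem:iso} to the image of $\mu_M$ under $(\id,Y_n')$, and combine with \eqref{eq:geo}. This shows that $Y'_n\to T$ in $L^1(\mu_M)$.

By minimality, any two pairs $(x,Y_n'(x))$ and $(x',Y_n'(x'))$ have $\Box g_n\le0$, so they do not cross. Thus $(1-t)\,\id+tY'_n$ is injective. On each of finitely many pieces it is a homothety of ratio $1-t$. It therefore sends $\mu_M$ to a measure with density at most $(1-t)^{-d}\min(M,\norm{\rho_0}_\infty)$. This bound passes to the weak limit, which is the image of $\mu_M$ under $T_t$. Finally, $\mu_M$ increases to $\pi_0$ as $M\to\infty$.

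\emph{Statement 2.} Exchange $x$ and $y$ in the first part of the proof.
\end{proof}

To avoid moment assumptions we need a bounded objective.

\begin{lem}\label{lem:angle}
The angle $\theta(x,y)\in(0,\pi)$ between $P=(x,1,0)$ and $Q=(y,0,1)$ in $\RR^{d+2}$ is a strict cost.
\end{lem}

\begin{proof}
The vectors $P,Q$ are linearly independent, so $\theta$ is smooth. Let $W$ be the orthogonal projection onto $P^\perp$. Then $\nabla_P\theta=-WQ/(\norm P\norm{WQ})$. Differentiate in $Q$ along $\bar\xi=(\xi,0,0)$ and take the inner product with $\bar\xi$:
\[
\xi^\top\nabla^2_{xy}\theta\,\xi=-\frac{\dist(\bar\xi,\mathrm{span}\{P,Q\})^2}{\norm P\norm{WQ}} .
\]
The last two coordinates show that $\bar\xi\notin\mathrm{span}\{P,Q\}$ when $\xi\ne0$.
\end{proof}

\begin{thm}\label{thm:main}
Assume that $\pi_0$ has a density, and let $(X_0,X_1)$ be any coupling of $\pi_0$ and $\pi_1$. There is a straight map $T$ with $T(X_0)\sim\pi_1$ such that
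\[
\E[c(X_0,T(X_0))]\le\E[c(X_0,X_1)]\qquad\text{for every rewiring cost }c\ge0 .
\]
In particular, $(X_0,T(X_0))$ dominates $(X_0,X_1)$. The map satisfies Statements 1 and 2 of Theorem~\ref{thm:brenier}.
\end{thm}

\begin{proof}
In \eqref{eq:P}, take all nonnegative rewiring costs $c$ for which $b_c:=\E[c(X_0,X_1)]$ is finite, and take $q=\theta$. The given coupling is feasible, so $m\le\pi$. Apply Theorem~\ref{thm:brenier}.
\end{proof}

\subsection{Straight vs.\ Pareto Optimal Couplings}\label{sec:par}

In \cite{LGL} it is shown that a rectifiable coupling which is optimal for a strictly convex cost is straight. The next theorem needs neither rectifiability nor a distinguished cost.

\begin{thm}\label{thm:pareto}
Assume that $\pi_0$ has a density and $\E\norm{X_1-X_0}<\infty$. Then $(X_0,X_1)$ is dominated by a Pareto optimal coupling. If $(X_0,X_1)$ is itself Pareto optimal, then:
\begin{enumerate}
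\item $X_1=T(X_0)$ for a straight map $T$.
\item No other coupling of $\pi_0,\pi_1$ has the same law of displacement.
\item Let $(Z_t)$ be a process with absolutely continuous paths such that $\dot Z_t=v^X(Z_t,t)$ for a.e.\ $t$ and $\law(Z_t)=\law(X_t)$ for all $t$. Then, almost surely, $Z_t=T_t(Z_0)$ for all $t$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\K$ be the set of couplings that dominate $(X_0,X_1)$. Let $q=f(y-x)$ with $f(v)=\sqrt{1+\norm v^2}$. By Theorem~\ref{thm:brenier}, $q$ has a unique minimizer $\gamma_T$ on $\K$. A coupling that dominates $\gamma_T$ lies in $\K$ and also minimizes $q$, so it equals $\gamma_T$. Hence $\gamma_T$ is Pareto optimal.

If $(X_0,X_1)$ is Pareto optimal, then all elements of $\K$ have the same $q$-cost, so $\K=\{\gamma_T\}$. This proves Statements 1 and 2.

For Statement 3, note that $v^X(X_t,t)=X_1-X_0$ for $t<1$ by straightness. As in \cite{LGL}, Jensen's inequality gives, for every convex $h\ge0$,
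\[
\E[h(Z_1-Z_0)]\le\int_0^1\E[h(\dot Z_t)]\,\dd t=\int_0^1\E[h(v^X(X_t,t))]\,\dd t=\E[h(X_1-X_0)].
\]
So the law of $(Z_0,Z_1)$ lies in $\K$, and $Z_1=T(Z_0)$. Equality then holds for the strictly convex function $h=f$, which forces $\dot Z_t$ to be constant in $t$.
\end{proof}

The first paragraph of the proof, with $f(v)=\norm v^2$, shows that \eqref{eq:pareto} has a unique solution, which is a straight and Pareto optimal map $T^*$.

\subsection{The Derandomizing Effect}\label{sec:rate}

\begin{thm}\label{thm:stab}
In the setting of Theorem~\ref{thm:brenier}, assume that $\rho_0$ has bounded variation, that $\pi_1$ is supported in a closed ball $B$ of radius $R>0$, and that $q$ is $\kappa$-strict on $\RR^d\times B$. Then
\[
\Big(\int\norm{y-T(x)}\,\dd\gamma\Big)^2\le\frac{5RJ(\rho_0)}{\kappa}\,\big(\gamma(q)-m\big)\qquad\text{for all }\gamma\in\K .
\]
\end{thm}

\begin{proof}
Take $g_n$ from Lemma~\ref{lem:cert} with $\delta=1/n$, and use Lemma~\ref{lem:iso} with $U=\RR^d$ and $\rho=\rho_0$. Applied to $\gamma_T$, it shows that $Y_{g_n}\to T$ in $L^1(\pi_0)$. Applied to $\gamma$, it gives
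\[
\Big(\int\norm{y-Y_{g_n}(x)}\,\dd\gamma\Big)^2\le\frac{5RJ(\rho_0)}{\kappa}\Big(\gamma(q)-m+\frac1n\Big).
\]
Let $n\to\infty$.
\end{proof}

For problem \eqref{eq:pareto} we have $\kappa=2$, and the input coupling is feasible. This proves \eqref{eq:gauss}.

\paragraph{$O(1/K)$ rate for the excess cost}
For the rest of this subsection, assume that $\rho_0$ has bounded variation, that $\E\norm{X_0}^2<\infty$, and that $\pi_1$ is supported in a ball of radius $R>0$. Put $C=\frac52RJ(\rho_0)$ and $\gamma=\law(X_0,X_1)$. We identify $h\in\mathcal H$ with the cost $h(y-x)$, and write $\norm\cdot_1$ for the norm of $L^1(\pi_0)$. Subtracting a supporting linear function makes $h$ nonnegative and changes its integral by the same constant for every coupling. So the preceding theorems apply to these costs.

\begin{thm}\label{thm:rate}
Every iterate $T^k$ of Algorithm 1 is a straight map, $T^k\to T^*$ in $L^1(\pi_0)$, and
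\[
\sum_{k=0}^\infty\varepsilon(T^k)^2\le C\,\E\norm{X_1-X_0}^2 .
\]
\end{thm}

\begin{proof}
Theorem~\ref{thm:brenier} shows that each transport step has a unique solution, which is a straight map. Let $m_k$ be its quadratic cost, and let $m^*$ be that of $T^*$. The feasible sets decrease, so $0\le m_0\le m_1\le\dots\le m^*\le\E\norm{X_1-X_0}^2$. For $l>k$, the map $T^l$ is feasible at step $k$, and Theorem~\ref{thm:stab} gives
\begin{equation}\label{eq:cauchy}
\norm{T^l-T^k}_1^2\le C(m_l-m_k).
\end{equation}
The map $T^{k+1}$ satisfies the constraint for the $1$-Lipschitz cost $h_k$, so
\[
\varepsilon(T^k)=\gamma_{T^k}(h_k)-\gamma(h_k)\le\gamma_{T^k}(h_k)-\gamma_{T^{k+1}}(h_k)\le\norm{T^{k+1}-T^k}_1 .
\]
Squaring, using \eqref{eq:cauchy} and summing over $k$ gives the stated bound.

By \eqref{eq:cauchy}, $T^k$ converges in $L^1(\pi_0)$ to a map $T^\infty$, which pushes $\pi_0$ to $\pi_1$. Since $\varepsilon$ is $1$-Lipschitz for $\norm\cdot_1$, we have $\varepsilon(T^\infty)=0$, so $T^\infty$ is feasible in \eqref{eq:pareto}. Its quadratic cost is at most $\lim m_k\le m^*$ by Fatou's lemma. By uniqueness, $T^\infty=T^*$.
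\end{proof}

The same rate can be obtained by solving only unconstrained transport problems.

\begin{pro}\label{pro:add}
Let $c_0=\norm{y-x}^2$. Given $c_k$, let $T^k$ be the optimal map for $c_k$, let $h_k\in\mathcal H$ attain $\varepsilon_k=\varepsilon(T^k)$, and set $c_{k+1}=c_k+(2\varepsilon_k/C)\,h_k$. Then every $T^k$ is straight and $\sum_k\varepsilon_k^2\le C\,\E\norm{X_1-X_0}^2$.
\end{pro}

\begin{proof}
Every $c_k$ is $2$-strict, so Theorems~\ref{thm:brenier} and \ref{thm:stab} apply with $q=c_k$ and $I=\emptyset$. Put $\eta=2\varepsilon_k/C$ and $e=\norm{T^{k+1}-T^k}_1$. Then
\[
\gamma_{T^{k+1}}(c_{k+1})\ \ge\ \gamma_{T^k}(c_k)+\frac{e^2}{C}+\eta\big(\gamma_{T^k}(h_k)-e\big)\ \ge\ \gamma_{T^k}(c_k)+\eta\,\gamma_{T^k}(h_k)-\frac{C\eta^2}4 .
\]
So the nonnegative numbers $\gamma(c_k)-\gamma_{T^k}(c_k)$ decrease at step $k$ by at least $\eta\varepsilon_k-C\eta^2/4=\varepsilon_k^2/C$. The first of them is at most $\E\norm{X_1-X_0}^2$.
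\end{proof}

\subsection{The Largest Class of Costs}\label{sec:max}

Theorem~\ref{thm:main} has an exact converse.

\begin{thm}\label{thm:max}
Let $c\ge0$ be continuous and not a rewiring cost. There is a coupling $\gamma$, whose marginals have bounded densities and compact supports, such that every straight map $T$ that dominates $\gamma$ has $\gamma_T(c)>\gamma(c)$.
\end{thm}

\begin{proof}
Choose pairs as in \eqref{eq:cross} with $\Box c<0$. Let $\zeta$ be uniform on the ball of radius $\delta<\min(a,b)/2$ about the origin. Let $\gamma$ be the equal mixture of the laws of $(x+\zeta,y+\zeta)$ and $(x'+\zeta,y'+\zeta)$.

The convex cost $h(v)=\dist(v,\,y-x+\RR\xi)$ vanishes under $\gamma$, hence under $\gamma_T$. So $T$ sends the conditional law of $\pi_0$ on almost every line $\ell$ parallel to $\xi$ to the conditional law of $\pi_1$ on $\ell+y-x$. By straightness and \eqref{eq:cross}, $T$ is nondecreasing along these lines, outside a null set. It is therefore the monotone rearrangement on each of them, which means that $T(x+\zeta)=y'+\zeta$ and $T(x'+\zeta)=y+\zeta$ almost surely. As $\delta\to0$, we get $\gamma_T(c)-\gamma(c)\to-\frac12\Box c>0$.
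\end{proof}

\section{Related Works and Discussion}

\paragraph{Rectified flow and its limits}
Simultaneous reduction of the convex costs, and its proof by Jensen's inequality, are due to \cite{LGL}. Liu \cite{Liu} adapts the procedure to a single cost. Hertrich, Chambolle and Delon \cite{HCD} give non-rectifiable couplings and non-optimal fixed points. Whether one reflow already gives a straight flow is studied in \cite{BRRS,PRRS}.

Closest to our question is the work of Chambolle and Hertrich \cite{CH}. They define weak rectified couplings, which always exist and dominate the input, but may be random. They obtain straight deterministic limit points by inserting minibatch optimal transport steps, which are designed to decrease the quadratic cost. In their terms, Statement 3 of Theorem~\ref{thm:pareto} says that a Pareto optimal coupling is its own unique weak rectified coupling.

\paragraph{The Monge problem for one cost}
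Strictly convex costs were treated by Brenier \cite{Bre} and by Gangbo and McCann \cite{GM}. For norms, optimal maps were constructed in increasing generality in, among others, \cite{EG,CFM,AKP,Car,CDP,BD}. Bianchini and Bardelloni \cite{BB} treat finite convex costs of superlinear growth, and indicate how to remove these restrictions. Convex constraints on the displacement are studied in \cite{CDS,JS}.

These theorems concern plans that are optimal for a given cost. Applied to such a plan, Theorem~\ref{thm:main} recovers the existence of an optimal map, without a decomposition into rays or faces. What is new here is that the plan is arbitrary and one map serves all costs. To our knowledge, this was known in general only for $d=1$. There the rewiring costs are the continuous submodular functions, and the monotone coupling minimizes all of them \cite{Tch}.

\paragraph{Constraints and stability}
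Duality for transport with additional linear constraints is developed in \cite{Zae,ES}. The recent preprint \cite{UDA} studies uniqueness and dual attainment in constrained problems, including secondary costs for arbitrary norms. Theorem~\ref{thm:brenier} allows infinitely many constraints and does not use dual attainment.

For the unconstrained quadratic cost, the distance to the optimal map has been bounded by the cost gap when that map is Lipschitz \cite{LN}, and recently without this assumption \cite{CPP,For,Rua}. In particular, \cite[Theorem 4.4]{CPP} is an $L^1$ bound of this type. These arguments use the convex Brenier potential. The feature of Lemma~\ref{lem:iso} on which this paper depends is that adding an arbitrary rewiring cost does not change its constant.

\paragraph{Sources of the techniques}
Selecting a plan by a secondary strictly convex cost is a standard device \cite{AKP,CDP}. Approximating Pareto points by optima of weighted sums goes back to \cite{ABB}. Divergence estimates for the transport direction play a central role in \cite{Car}. Isolating a minimizer by a random linear perturbation recalls the isolation lemma of \cite{MVV}, and covariance formulas for entropic potentials are used in \cite{CP}. The density bound through finite targets follows the idea of \cite{CDP}. Algorithm 1 is a cutting-plane method \cite{Kel}. We have not seen the comparison \eqref{eq:div} of the two divergences elsewhere.

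\paragraph{Limitations}
The results are at the population level. Each round of Algorithm 1 solves a transport problem and a maximization over convex functions, and we bound only the number of rounds. The maps are Borel, and we claim no continuity. Nor do we claim that reflow converges to them; the next section shows that it need not.

\section{Toy Examples}\label{sec:toy}

\paragraph{The Brenier map need not dominate}
Let $\pi_0=\mathcal N(0,\Sigma)$ and $\pi_1=\mathcal N(0,L\Sigma L)$ on $\RR^2$, with
\[
\Sigma=\begin{pmatrix}1&0\\0&9\end{pmatrix},\qquad L=\begin{pmatrix}3&2\\2&3\end{pmatrix},\qquad w=\begin{pmatrix}3\\-1\end{pmatrix}.
\]
Since $L$ is positive definite, the quadratic optimal map is $x\mapsto Lx$. For $h(v)=(w\cdot v)^2$, its cost exceeds that of the independent coupling by $-2w^\top L\Sigma w=12$. So the constraints in \eqref{eq:pareto} matter even for independent Gaussians.

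\paragraph{Marginal preserving flows can be stuck}
We use the Nikodym-type set of Ambrosio, Kirchheim and Pratelli \cite{AKP}, which strengthens an example of Larman \cite{Lar}: there are a Borel set $N\subset\RR^3$ of positive Lebesgue measure and pairwise disjoint open segments $\ell_x\ni x$, for $x\in N$, that depend on $x$ in a Borel way.

\begin{pro}\label{pro:stuck}
There is a bounded, non-deterministic coupling $(X_0,X_1)$ on $\RR^3$, where $X_0$ has a bounded density, with the following property. Every continuous process with $\law(Z_t)=\law(X_t)$ for all $t\in[0,1]$ has $\law(Z_0,Z_1)=\law(X_0,X_1)$.
\end{pro}

\begin{proof}
Choose a Borel field $u(x)\ne0$ with $x\pm u(x)\in\ell_x$. By Lusin's theorem, $u$ is continuous on a compact set $N'\subset N$ of positive measure. We may take $N'$ among the points with only irrational coordinates, so that it is totally disconnected. The map $\Psi(x,s)=x+su(x)$ is continuous and injective on $N'\times[-1,1]$, hence a homeomorphism onto a compact set $\Omega$. Let $p\colon\Omega\to N'$ be the first component of its inverse.

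Let $X_0$ be uniform on $N'$, and let $X_1=X_0\pm u(X_0)$ with an independent fair sign. Then $X_0=p(X_1)$. Almost surely, a process $Z$ as in the statement starts in $N'$ and lies in $\Omega$ at all rational times, hence at all times. The path $p(Z_t)$ is continuous in a totally disconnected set, so it is constant. Thus $Z_0=p(Z_1)$, and $Z_1$ has the law of $X_1$.
\end{proof}

No choice of ODE solutions and no number of reflows changes this coupling. Theorem~\ref{thm:main} nevertheless provides a straight map that dominates it.

\paragraph{The constant is nearly sharp}
Let $X_0\sim\mathcal N(0,I)$, and let $\pi_1$ be uniform on $\{\pm1\}^d$, so that $R=\sqrt d$. Obtain $X_1$ from $\mathrm{sign}(X_0)$ by flipping the coordinates with $|X_{0,i}|\le\delta$. The sign map is optimal for the quadratic cost. It also dominates $(X_0,X_1)$, because it does so in each coordinate and the coordinates are independent. Hence it is $T^*$. As $\delta\to0$,
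\[
\E\norm{X_1-T^*(X_0)}\sim\frac{4d\,\delta}{\sqrt{2\pi}},\qquad
\E\norm{X_1-X_0}^2-\E\norm{T^*(X_0)-X_0}^2\sim\frac{4d\,\delta^2}{\sqrt{2\pi}} .
\]
So the exponent in \eqref{eq:gauss} is optimal, and in no dimension can $\frac52$ be replaced by a number below $4/\sqrt{2\pi}>1.59$.

\paragraph{The density assumption matters}
For the quadratic cost alone, an optimal map exists as soon as $\pi_0$ vanishes on Lipschitz hypersurfaces \cite{GM}. That is not enough here. On $\RR^2$, let $X_0=(\zeta,f(\zeta))$, with $\zeta$ uniform on $[0,1]$ and $f$ a fixed typical Brownian path. This law has finite $s$-energy for $s<3/2$, so it vanishes on all sets of Hausdorff dimension one. Let $X_1=X_0\pm(0,1)$ with an independent fair sign. The cost $h(v)=|v_1|$ forces a dominating coupling to preserve vertical lines. On each such line the source has one atom and the target has two, so no map dominates $(X_0,X_1)$.

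\end{document}
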